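# THE COST OF NEAR-OPTIMAL SOLUTIONS IN STATISTICAL HEURISTIC SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much search is needed to find a solution path within a factor $w$ of optimal when the heuristic has independent random errors. The search space is an undirected graph of bounded degree with unit costs, and the optimal length is at most $n$. Each node has one heuristic value. Its error is sub-Gaussian of scale $\sigma$, and its mean is a function of the distance to the goal with slope at least 1. Complexity is the mean number of expansions on the worst instance, with success probability at least 2/3. There are four results.

(1) For fixed $w>1$ and $\sigma\le n\le\sigma^{O(1)}$, the best possible complexity as $\sigma\to\infty$ is

$$\exp\left(\Big(\frac23+o(1)\Big)\frac{(\ln\sigma)^2}{\ln\frac{w+1}{2}}\right).$$

A new algorithm attains it in polynomial storage. No algorithm does better, even with degree three, one goal and unbiased Gaussian errors.

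(2) In the same range of $n$, polynomial complexity is possible exactly when $w\ge\sigma^{\Omega(1)}$.

(3) For admissible heuristics whose ratios $h/h^*$ are independent and identically distributed, with mean at least a constant $c\in(0,1/2]$, the formula in (1) holds with $n$ in place of $\sigma$.

(4) For $w=1$ and $\sigma\ge4$ the complexity is exponential in $n$.

Thus statistical inference removes the exponential explosion from near-optimal search on these graphs, but it cannot make that search polynomial.

## 1. INTRODUCTION

A* has exponential mean complexity on a uniform tree when its errors are independent and proportional to the distance [2], [3]. Zhang and Zhang [1] proposed to treat heuristic values as a statistical sample and to prune by hypothesis tests. Under a sampling hypothesis they obtained a quadratic bound for finding the optimal path in a uniform tree with one goal. They also suggested the method for general graphs, without analysis.

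In such a tree, finding the goal is the same as finding the optimal path. A general graph has many solution paths, so the real question is what a *good* one costs. We answer it, including the leading constant in the exponent. Section 2 gives the algorithm and Section 3 a matching bound for all algorithms. Section 4 treats proportional errors and earlier work.

## 2. ALGORITHM SW IN A GENERAL GRAPH

### 2.1. The search space and the statistic

Let $G$ be a connected undirected graph with unit costs and degree at most a fixed $m\ge3$. It has an initial node $s$ and a nonempty set of goals. Write $\rho(u,v)$ for distance, $B(v,r)$ for the closed ball, and $d(v)=h^*(v)$ for the distance to the nearest goal. Let $N=d(s)\le n$. We often use two facts:

$$|d(u)-d(v)|\le\rho(u,v),\qquad \min_{z\in B(v,r)}d(z)=\max(d(v)-r,0).\tag{1}$$

At first only $s$ is generated. Expanding a generated node generates its neighbours in a fixed order, and shows their values $h$ and which of them are goals. Names of nodes carry no information except identity. The returned path must consist of generated nodes. Evaluating a node again gives the same value.

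**Hypothesis H.** The values $h(v)$ are independent. There is a function $\mu$, which need not be known, such that $\mu(k+1)\ge\mu(k)+1$ and

$$E\,e^{t(h(v)-\mu(d(v)))}\le e^{t^2\sigma^2/2}\quad\text{for all real }t.$$

Consider randomized algorithms that, on every such instance, return a solution path of length at most $wN$ with probability at least 2/3. Let $C(\sigma,w,n)$ be the infimum of their worst-case mean numbers of expansions.

Unless stated otherwise, $\sigma\to\infty$ and the other parameters, except $m$, may depend on $\sigma$. For $w>1$ put

$$L=\ln\sigma,\qquad \lambda=\frac{w+1}{2},\qquad a=\ln\lambda,\qquad \eta=\frac{\min(a,1)}{L}.$$

Our only statistic is the mean $\bar h(W)$ of $h$ over a set $W$ of nodes, called a *sample*.

**The scales.** In Section 2, $\delta$ is the permitted error probability. We assume $w-1\ge\sigma^{-o(1)}$ and $\ln(n/\delta)\le\sigma^{o(1)}$. If $w>\sigma$ we replace $w$ by $\sigma$. Hence $a\le L$ and $\ln(1/\eta)=o(L)$. Put $\Lambda=\ln(n/\delta)+L^2/\eta$ and $x_0=\lceil1/\eta\rceil$, and for $j\ge0$ put

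$$t_j=\lfloor\eta x_j\rfloor,\qquad g_j=x_j-2t_j,\qquad x_{j+1}=\lfloor\lambda g_j\rfloor,$$

$$R_j=x_{j+1}-x_j+t_j,\qquad K_j=\lceil8\sigma^2\Lambda/t_j^2\rceil.$$

At level $j$ the algorithm examines the guess that a walk of $x_j$ steps has led straight towards a goal. It looks $R_j$ steps further, takes samples of size $K_j$, and tries to secure a gain of $g_j$.

Let $a'=a(1-4/L)$. For large $\sigma$, induction on $j$ gives

$$x_{j+1}\ge\lambda(1-3\eta)x_j\ge e^{a'}x_j,\qquad t_j\ge\max(1,\eta x_j/2),\qquad t_j<R_j\le(\lambda-1)x_j.\tag{2}$$

The choice of $\lambda$ comes from the relation

$$x_j+2R_j=2x_{j+1}-g_j\le wg_j.\tag{3}$$

Let $J$ be the first index with $K_J\le t_J$.

**The choice of samples.** Fix a node $v$ and a level $j$. Call $z$ *thin* if

$$\rho(v,z)\le R_j\quad\text{and}\quad|B(z,\rho(v,z))|\le K_j.$$

The *thin search* from $v$ is the following breadth-first search. It accepts $v$ at depth 0. Let $z$ be a not yet examined neighbour of an accepted node of depth $i-1<R_j$. Then $z$ is accepted at depth $i$ if $|B(z,i)|\le K_j$, and rejected otherwise. Each test takes at most $K_j$ expansions.

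**Lemma 1.** The thin search accepts exactly the thin nodes, each at its distance from $v$. At level $J$ no thin node has depth $R_J$.

*Proof.* An accepted node is thin, because its depth is at least its distance from $v$.

If $z'$ is on a shortest path from $v$ to $z$, then $B(z',\rho(v,z'))\subseteq B(z,\rho(v,z))$. So shortest paths to thin nodes consist of thin nodes. By induction on distance, each thin node is first examined at its true distance and is accepted there.

Finally, the ball of a thin node $z$ contains a path to $v$. At level $J$ this gives $\rho(v,z)<K_J\le t_J<R_J$. ∎

*Band $i$* consists of the thin nodes with $it_j\le\rho(v,z)<(i+1)t_j$. By (2), the number of bands is at most

$$c_j=\lfloor R_j/t_j\rfloor+1\le2\lambda/\eta.$$

### 2.2. Algorithm SW

Algorithm SW (statistical search with factor $w$) keeps lists $F_0,\dots,F_n$. Every node it handles carries the walk from $s$ by which it was reached. Whenever a goal is met, its walk is saved if it is the shortest so far.

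**Step 1.** Put $F_0=\{s\}$, leave the other lists empty, and set $p=0$.

**Step 2.** For each $u\in F_p$, enumerate depth-first all walks of length at most $x_0$ from $u$. At the end $v$ of each walk of length $x_0$, call PROBE$(v,0)$. These calls submit samples. Each sample has a level, a label, and a set of nodes called its *offer*.

**Step 3.** For each level $j$ and each label used in this stage, select a sample with the least $\bar h$ among those submitted in this stage with that level and label. Add its offer to $F_{p+g_j}$.

**Step 4.** If $p<n$, increase $p$ and go to Step 2. Otherwise return the saved walk, if any, with its cycles removed.

**PROBE$(v,j)$.** If $p+x_j>n$, return. Otherwise run the thin search from $v$, and interrupt it as soon as a band has $K_j$ accepted nodes.

(A) Suppose band $i$ fills. Submit its $K_j$ accepted nodes as a sample $W$ with label $i$. Its offer is $\bigcup_{z\in W}B(z,\rho(v,z))$. Return.

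(B) Suppose the search ends with no band filled. Then do both of the following.

(B.1) For each rejected node $z$, submit the first $K_j$ nodes of the ordinary breadth-first search from $z$. This sample has label $*$ and is its own offer.

(B.2) Call PROBE$(v',j+1)$ for each accepted $v'$ of depth $x_{j+1}-x_j$ that has an accepted descendant of depth $R_j$ in the tree of the thin search.

By Lemma 1 no call has level above $J$. Call a level-$j$ sample $W$ *accurate* if $\bar h(W)$ differs by less than $t_j/2$ from the mean of $\mu(d(z))$ over $W$.

**Proposition 1.** If every submitted sample is accurate, SW returns a solution path of length at most $wN$.

*Proof.* We first show that every node of $F_p$ carries a walk of length at most $wp$. Suppose this holds at stage $p$. The node $v$ of a level-$j$ call then carries a walk of length at most $wp+x_j$, and an offered node is reached in at most $2R_j$ further steps. By (3) the total is at most $w(p+g_j)$, which completes the induction.

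Next we note what Step 3 guarantees:

(S) If a level-$j$ sample $W$ has $d\le k$ throughout, then the sample $W'$ selected for its stage, level and label contains a node with $d<k+t_j$.

Indeed, the mean of $\mu(d)$ over $W'$ is less than

$$\bar h(W')+t_j/2\le\bar h(W)+t_j/2<\mu(k)+t_j\le\mu(k+t_j).$$

Call $F_p$ *good* if it contains a node $u$ with $d(u)\le N-p$. The list $F_0$ is good. Take the largest $p$ for which $F_p$ is good, and such a node $u$. It suffices to show that stage $p$ reaches a goal in $d(u)$ steps from $u$, because $wp+N-p\le wN$.

If $d(u)\le x_0$, Step 2 does so. Otherwise call PROBE$(v,j)$ *true* if it descends from $u$ and $d(v)=d(u)-x_j$. There is a true call of level 0. Take one of maximal level $j$, and put $D=N-p-x_j$. Then $0\le d(v)\le D$, so the call does not return at its first line. Also $N-(p+g_j)=D+2t_j$. By the choice of $p$, no offer selected at level $j$ in this stage contains a node with $d\le D+2t_j$.

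Suppose the call ends in case (A), with band $i$. By (1) its sample has $d\le D+(i+1)t_j$. By (S) the selected sample contains a node $z$ with $d(z)<D+(i+2)t_j$. That sample also has label $i$, so its offer contains $B(z,it_j)$. By (1) this ball contains a node with $d\le D+2t_j$, a contradiction.

Hence case (B) holds. Let $v=z_0,z_1,\dots,z_{d(v)}$ be a shortest path to a goal. Suppose some $z_i$ with $i\le R_j$ is not thin, and take the first. It is rejected, and $|B(z_i,i)|>K_j$, so its sample lies in $B(z_i,i)$. On that ball $d\le d(z_i)+i=d(v)\le D$. By (S) a selected offer contains a node with $d<D+t_j$, again a contradiction.

So all $z_i$ with $i\le R_j$ are thin. Suppose $d(v)>R_j$. Let $v'$ be the ancestor of $z_{R_j}$ at depth $R_j-t_j$ in the search tree. Then

$$d(v')\le d(z_{R_j})+t_j=d(v)-(x_{j+1}-x_j),$$

and (1) gives equality. Thus (B.2) makes a true call of level $j+1$, contrary to the choice of $j$.

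Therefore $d(v)\le R_j$, and the thin search accepts a goal after $x_j+d(v)=d(u)$ steps from $u$. ∎

### 2.3. The complexity of SW

**Lemma 2.** Whatever the values of $h$, the numbers of expansions made and of values averaged by SW are at most

$$Q=n\exp\Big(\big(\tfrac23+o(1)\big)L^2/a+O(L)\Big).$$

*Proof.* A level-$j$ call accepts at most $c_jK_j$ nodes. Each node chosen in (B.2) has at least $t_j$ accepted descendants, and these sets are disjoint. So the call makes at most $c_jK_j/t_j$ further calls.

Put $\Gamma=\ln(128\sigma^2\Lambda/\eta^3)=(2+o(1))L$. For $j<J$ we have $K_j\ge2$, and hence by (2)

$$1<\frac{K_j}{t_j}\le\frac{16\sigma^2\Lambda}{t_j^3}\le\frac{e^\Gamma}{x_j^3}\le e^{\Gamma-3a'j}.$$

Thus $J\le1+\Gamma/(3a')$. The logarithm of the number of calls descending from one $u\in F_p$ is at most

$$\ln(J+1)+x_0\ln m+J\ln\frac{2\lambda}{\eta}+\sum_{j<J}(\Gamma-3a'j).$$

The first three terms total $O(L)+o(L^2/a)$. The last is at most

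$$\Gamma+\frac{\Gamma^2}{6a'}=O(L)+\big(\tfrac23+o(1)\big)\frac{L^2}{a}.$$

One call uses $O(c_jK_j^2)=\sigma^{O(1)}$ expansions and values. Each list receives at most one offer for each level and label, so

$$|F_p|\le1+\sum_{j\le J}(c_j+1)K_j^2=\sigma^{O(1)}.$$

There are $n+1$ stages, and the bound follows. ∎

Samples overlap, and earlier values influence which samples are used later. The next lemma handles this dependence.

**Lemma 3.** For large $\sigma$, all submitted samples are accurate with probability at least $1-\delta$.

*Proof.* The bound on walks in Proposition 1 does not use accuracy. It shows that every submitted sample lies in $B(s,wn)$. Let $\mathcal W$ be the family of pairs $(W,j)$, with $j\le J$ and $W\subseteq B(s,wn)$, that PROBE$(v,j)$ would submit for some node $v$. This family does not depend on $h$.

We claim that each node $z$ belongs to at most $e^{O(L^2)}$ members of $\mathcal W$. Fix $j$.

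If $z$ is in the sample submitted from $v$ in case (A), then $v$ lies in the largest ball about $z$ with at most $K_j$ nodes. This leaves at most $K_j$ choices of $v$.

Suppose $z$ is among the first $K_j$ nodes of the breadth-first search from $z'\ne z$. Put $i=\rho(z,z')$ and $K'=(m+1)K_j$. Then $|B(z',i-1)|\le K_j$, so $|B(z',i)|\le K'$ and $i<K'$. On a shortest path $z=z_0,\dots,z_i=z'$ we have $B(z_k,k)\subseteq B(z',i)$ for every $k$. Consider the sequence

$$z_{\min(2^l,i)},\qquad l=0,1,\dots,\lceil\log_2K'\rceil.$$

Its first term is a neighbour of $z$ and its last is $z'$. The term following $z_k$ lies in $B(z_k,\rho(z,z_k))$, which has at most $K'$ nodes. So there are at most $mK'^{\lceil\log_2K'\rceil}=e^{O(L^2)}$ choices of $z'$. Adding the case $z'=z$ and summing over $j$ proves the claim.

Let $T_W$ be the event that SW ever uses a value of $h$ in $W$. Until it first does so, its run depends only on values outside $W$. Hence $T_W$ is independent of the values in $W$. By Hypothesis H, a fixed pair $(W,j)$ is inaccurate with probability at most $2\exp(-K_jt_j^2/8\sigma^2)\le2e^{-\Lambda}$. The probability of submitting an inaccurate sample is therefore at most

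$$2e^{-\Lambda}\sum_{(W,j)\in\mathcal W}P(T_W)\le2e^{-\Lambda}\,Q\,e^{O(L^2)}.$$

This is at most $\delta$, because $L^2/a+L^2=o(L^2/\eta)$. ∎

**Theorem 1.** Assume Hypothesis H on $B(s,wn)$, $w-1\ge\sigma^{-o(1)}$ and $\ln(n/\delta)\le\sigma^{o(1)}$. Then SW makes at most

$$n\exp\left(\Big(\frac23+o(1)\Big)\frac{(\ln\sigma)^2}{\ln\frac{w+1}2}+O(\ln\sigma)\right)$$

expansions. With probability at least $1-\delta$ it returns a solution path of length at most $wN$.

*Proof.* Combine Proposition 1 with Lemmas 2 and 3. If $w$ was replaced by $\sigma$, the bound obtained is $ne^{O(L)}$, which is also of the stated form. ∎

**Corollary 1.** Under the same assumptions, SW needs storage for only $n^2\sigma^{O(1)}$ nodes and values.

*Proof.* Run the calls depth-first; Lemma 2 already counts repeated expansions. Keep only the stack of calls, the best current sample and offer for each level and label, and the lists with their walks. ∎

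## 3. THE LOWER BOUND FOR ALL ALGORITHMS

In this section we assume $n\ge\sigma$ and

$$|\ln(w-1)|=o(\ln\sigma).\tag{4}$$

This includes every fixed $w>1$. It gives $a=o(L)$ and $\ln(1/\eta)=o(L)$.

### 3.1. The search space

In a tree with one goal, everything below a wrong turn is evidence against that turn. We cut off this evidence by giving each wrong branch a detour to the goal. The detours hide the short path, but they are slightly too long to be acceptable.

We define $x_j$, $g_j$ and $J$ afresh. Put $k=\lceil2\log_2\sigma\rceil$, $A=\eta^{-12}$, $x_0=\lceil\eta^{-4}\rceil$, and for $j\ge1$

$$g_j=x_{j-1}+k,\qquad x_j=\lceil\lambda(1+4\eta)g_j\rceil,\qquad e_j=x_j-g_j\ge1.$$

For large $\sigma$ we have $k+1\le\eta x_0$, and so

$$x_0e^{aj}\le x_j\le x_0e^{(a+5\eta)j}.$$

Let $J$ be the largest index with $x_J^3\le\sigma^2/A$. For $0\le j<J$ put

$$k_j=\Big\lfloor\log_2\frac{\sigma^2}{Ax_{j+1}^3}\Big\rfloor\in[0,k],\qquad r=\sum_{j<J}k_j,\qquad S=2^r.$$

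Then $J\le1/\eta$ and $r\le3/\eta^2$.

Let $\Gamma'=\ln(\sigma^2/2Ax_0^3)=(2-o(1))L$. Every $j\ge1$ with $\Gamma'>3(a+5\eta)j$ is at most $J$. Therefore

$$\ln S\ge\sum_{j\ge1}\big(\Gamma'-3(a+5\eta)j\big)_+\ge\frac{\Gamma'^2}{6(a+5\eta)}-\Gamma'=\big(\tfrac23-o(1)\big)\frac{L^2}{a}.\tag{5}$$

**The block.** A *block* is the following rooted tree of degree at most three.

(a) A path of length $x_0$ joins the root to the only *junction* of level 0.

(b) Below each junction of level $j<J$ is a *fan*. It consists of one edge, then a complete binary tree of depth $k_j$, then disjoint paths continuing its leaves to depth $x_{j+1}$ of the block. The $2^{k_j}$ ends are junctions of level $j+1$.

(c) From each junction of level $j\ge1$ hangs an *exit*, a path of length $e_j$.

There are $S$ junctions of level $J$.

**The tree $H(D)$.** For $1\le D\le2x_J$, this is a path of length $D$. Its far end is called a *tip*.

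For $D>2x_J$, take a block and choose uniformly one junction $\theta$ of level $J$, its *secret*. Make the end of the exit of $\theta$ the root of a copy of $H(D-x_J-e_J)$. All other exits are *ordinary*. Make the end of each ordinary exit of level $j$ the root of a copy of $H(D-g_j)$. All copies are independent. We call $D$ the *value* of the root of $H(D)$.

**The graph $G$.** Put $M=\lceil\eta n\rceil$ and $H=H(n-M)$, with root $s$. A block has at most $JS$ exits, and each exit lowers the value by at least $x_0$. So the number of tips is at most

$$(JS)^{n/x_0}\le2^{4\eta^2n}\le2^{M/2}.$$

Take a complete binary tree of depth $M$, the *goal tree*, whose root is the only goal. Identify the tips with distinct, uniformly random leaves of it. The resulting graph $G$ has degree at most three. In the goal tree $d$ is the depth. In $H$ it is $M$ plus the distance in $H$ to the nearest tip.

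**Lemma 4.** The root of every copy of $H(D)$ has $d=M+D$. In particular $N=n$. Every solution path of length at most $wn$ contains a secret.

*Proof.* First consider distances to tips inside $H(D)$, by induction on $D$. The best route from the root through the exit of the secret has length $D$. The best route through an ordinary exit of level $j$ has length $x_j+e_j+D-g_j=D+2e_j$. So the distance is $D$.

Next we check, from $s$ downwards, that leaving a copy through its root gives no shortcut. Suppose the root of a block is at distance $D$ from the tips of $H$. By (1), its level-$j$ junctions are at distance at least $D-x_j$. A route going up from the end of a level-$j$ exit thus has length at least $e_j+D-x_j=D-g_j$. This is at least the value of that end.

Finally, a solution path contains the path in $H$ from $s$ to the first tip it visits. Suppose this path contains no secret. Each exit it takes is then ordinary, and lowers the value by $g_j$ at a cost of

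$$x_j+e_j=2x_j-g_j\ge w(1+4\eta)g_j$$

steps. The value falls in this way by at least $n-M-2x_J\ge(1-2\eta)n$. So the length is at least $w(1+4\eta)(1-2\eta)n>wn$. ∎

Call the nodes of a block other than its root and exit ends its *own nodes*.

**Lemma 5.** In a block of given value, $d$ is a function $d_\theta$ determined by the secret of that block alone. For any two secrets, summing over own nodes,

$$\sum_z\big(d_\theta(z)-d_{\theta'}(z)\big)^2\le\frac{80\sigma^2}{\eta A},\qquad \max_z|d_\theta(z)-d_{\theta'}(z)|\le4\sigma^{2/3}.$$

*Proof.* Let the value be $D$. By Lemma 4, $d_\theta(z)-M$ is the minimum, over the root and the exit ends, of the distance in the block from $z$ plus the value. Define $d_0$ in the same way, but give every exit end its ordinary value. Then $d_\theta$ is the smaller of $d_0$ and the length of the best route through the exit of $\theta$.

Let $z$ be a level-$j$ junction off the path from the root to $\theta$. The paths to $z$ and to $\theta$ separate at depth at most $x_{j-1}+k=g_j$. So a route from $z$ through the exit of $\theta$ has length at least

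$$M+(x_j-g_j)+(D-g_j).$$

The exit of $z$ itself gives exactly this length. Hence $d_\theta=d_0$ at $z$. The same holds below $z$, since routes from there to $\theta$ pass through $z$.

Thus the two functions differ only on the initial path and on the fans and exits of the junctions on the path to $\theta$. Both equal $M+D$ at the root and change by at most one along an edge. Their difference at a node is therefore at most twice its depth.

The level-$j$ fan has at most $2^{k_j}x_{j+1}$ nodes, of depth at most $x_{j+1}$. For $j=0$ this count also covers the initial path. The exit of level $j+1$ has at most $x_{j+1}$ nodes, of depth at most $2x_{j+1}$. Consequently

$$\sum_z(d_\theta(z)-d_0(z))^2\le\sum_{j<J}(4\cdot2^{k_j}+16)x_{j+1}^3\le\frac{20J\sigma^2}{A}.$$

The first bound follows from the triangle inequality and $J\le1/\eta$. For the second, $d_\theta$ and $d_{\theta'}$ agree at the root, and every depth is at most $2x_J\le2\sigma^{2/3}$. ∎

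### 3.2. The mean complexity

For the next two lemmas, assume that given $G$ the values $h(v)$ are independent, with laws depending only on $d(v)$. We first show that searching backwards from the goal does not help.

**Lemma 6.** Let a random rooted tree $H$ with at most $2^{M/2}$ tips be joined to the goal tree as above. Consider an algorithm generating at most $q\le2^{M/4}$ nodes. Except with probability $o(1)$ as $M\to\infty$, it can be simulated by an algorithm that explores only $H$ from its root and recognizes tips.

*Proof.* Reveal the identification of tips with leaves only as nodes are generated. Given $H$ and the past, the ungenerated tips are placed uniformly among the ungenerated leaves. All leaves have $d=M$, so the values of $h$ say nothing about this placement.

A leaf first generated from inside the goal tree is therefore a tip with probability at most $2^{M/2}/(2^M-q)$. The probability that this ever happens is at most $q$ times as large, which is $o(1)$. Until it happens, the algorithm can produce the goal tree and its values with its own random choices, assigning each new tip to a uniform ungenerated leaf. ∎

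Let $p_\theta$ be the joint density of $h$ on the own nodes of a block with secret $\theta$. Write $E_\theta$ for expectation under $p_\theta$.

**Lemma 7.** Suppose that in every block the densities are positive and

$$E_\theta\,(p_\theta/p_{\theta'})^r\le e\quad\text{for all }\theta,\theta'.\tag{6}$$

Then an algorithm generating at most $S/100$ nodes of the random graph $G$ finds a solution path of length at most $wn$ with probability at most $1/20+o(1)$.

*Proof.* Put $q=S/100$. Then $q\le2^{3/\eta^2}\le2^{M/4}$. By Lemmas 4 and 6, it suffices to bound the probability of generating a secret while exploring $H$.

Let $H^\circ$ be the tree built with all exits ordinary. Its shape is not random. Give each of its blocks an independent uniform secret $\theta$, and draw the values on its own nodes from $p_\theta$. On the roots of copies and on the final paths, draw the values as in $H$. The explorations of $H$ and $H^\circ$ can be coupled to agree up to and including the first generation of a secret. So we may work in $H^\circ$, stopping after $q$ generated nodes.

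In $H^\circ$ the run is determined by the values of $h$ and the algorithm's random choices. Given all of these, the secret of a block has distribution

$$\pi(\theta)=p_\theta\Big/\sum_{\theta'}p_{\theta'}.$$

Call the block *exposed* if its actual secret has $\pi(\theta)>2/S$. By convexity of $x^{-r}$,

$$(S\pi(\theta))^r\le\frac1S\sum_{\theta'}(p_\theta/p_{\theta'})^r.\tag{7}$$

By (6) and Markov's inequality, a block is exposed with probability at most $e2^{-r}=e/S$.

Whether the algorithm ever generates an own node of a given block is independent of that block's secret and own values. It enters at most $q$ blocks. So it enters an exposed block with probability at most $eq/S$.

For the remaining blocks, condition on all values and random choices. At most $q$ junctions of level $J$ are generated. Each one with $\pi\le2/S$ is a secret with conditional probability at most $2/S$. So the secret of an unexposed block is generated with probability at most $2q/S$.

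The total is $(e+2)q/S<1/20$. ∎

**Theorem 2.** Assume (4) and $n\ge\sigma$. Consider graphs of degree at most three with one goal and $N=n$. Let $h(v)=h^*(v)+\sigma Z_v$, with independent standard normal $Z_v$. Suppose an algorithm finds, on each such graph, a solution path of length at most $wN$ with probability at least 2/3. Then on some such graph its mean complexity is at least

$$\exp\left(\Big(\frac23-o(1)\Big)\frac{(\ln\sigma)^2}{\ln\frac{w+1}2}\right).$$

*Proof.* For these normal densities, Lemma 5 gives

$$\ln E_\theta(p_\theta/p_{\theta'})^r=\frac{r(r+1)}{2\sigma^2}\sum_z(d_\theta(z)-d_{\theta'}(z))^2\le\frac{720}{\eta^5A}=o(1).$$

So (6) holds. Apply Lemma 7 to the algorithm cut off after $S/100$ generated nodes. It follows that, on the random graph, the full algorithm generates more than $S/100$ nodes with probability at least 1/2. An expansion generates at most three nodes. Hence the mean complexity is $\Omega(S)$ on some graph, and (5) finishes the proof. ∎

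**Corollary 2 (main result).** Let $\sigma\le n\le\sigma^{O(1)}$. Under (4),

$$\ln C(\sigma,w,n)=\Big(\frac23+o(1)\Big)\frac{(\ln\sigma)^2}{\ln\frac{w+1}2}.$$

For arbitrary $w=w(\sigma)\ge1$, we have $C(\sigma,w,n)\le\sigma^{O(1)}$ if and only if $\liminf(\ln w/\ln\sigma)>0$.

*Proof.* Under (4), $\ln n+L=o(L^2/a)$, so Theorems 1 and 2 match.

If $w\ge\sigma^{\Omega(1)}$, the bound of Theorem 1 is polynomial. Otherwise $w=\sigma^{o(1)}$ along a subsequence. Since $C$ is nonincreasing in $w$, Theorem 2 applied to $\max(w,2)$ gives a superpolynomial bound on that subsequence. ∎

**Note.** Both bounds come from the same product. At scale $x$, a branch has about $x$ nodes, each carrying a signal of size about $x$. So the noise can hide about $\sigma^2/x^3$ branches. The factor $w$ allows this once each time $x$ grows by $\lambda$. Multiplying $\sigma^2/\lambda^{3j}$ over $\lambda^j\le\sigma^{2/3}$ gives the formula. For example, a solution within a factor 3 costs $\sigma^{(2/3+o(1))\log_2\sigma}$.

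Exact optimality is much more expensive. In the next statement $n\to\infty$, and $\sigma$ may be constant.

**Proposition 2.** For $\sigma\ge4$, $C(\sigma,1,n)=2^{\Theta(n)}$.

*Proof.* Breadth-first search gives the upper bound.

For the lower bound let $l=\lfloor(n-1)/3\rfloor$. Take a complete binary tree of depth $l$. Hang a path of length 1 below one uniformly chosen secret leaf, and a path of length 2 below every other leaf. Join the tips to a goal tree with $M=2l$, and use the normal errors of Theorem 2. The optimal path has length $3l+1$ and contains the secret.

In the binary tree, the secret lowers $d$ by one on its own path from the root and nowhere else. Let $p_\theta$ be the density of the values on that tree. Then $E_\theta(p_\theta/p_{\theta'})\le e^{2l/\sigma^2}\le e^{l/8}$. Apply (7) with exponent 1 and $2^l$ candidates. The secret has $\pi(\theta)>2^{-l/2}$ with probability at most $e^{l/8}2^{-l/2}=o(1)$.

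Now use Lemma 6 and couple, as in Lemma 7, with the tree in which all hanging paths have length 2. An algorithm generating at most $2^{l/4}$ nodes generates the secret with probability at most $2^{l/4}2^{-l/2}+o(1)=o(1)$. ∎

## 4. COMPARISON WITH EARLIER RESULTS

### 4.1. Proportional errors

The case that motivated [1] is an admissible heuristic with errors proportional to the distance, as in [2]. On general graphs it has the following answer.

**Theorem 3.** Fix $0<c\le1/2$. In place of Hypothesis H, allow every heuristic $h(v)=U_vh^*(v)$ in which the $U_v$ are independent and identically distributed in $[0,1]$, with mean at least $c$. Let $n\to\infty$ and $|\ln(w-1)|=o(\ln n)$. Then the best worst-case mean complexity of finding a solution path of length at most $wN$, with probability at least 2/3, is

$$\exp\left(\Big(\frac23+o(1)\Big)\frac{(\ln n)^2}{\ln\frac{w+1}2}\right).$$

*Proof.* On $B(s,wn)$ we have $0\le h\le(w+1)n$. By Hoeffding's lemma, $h/EU_v$ satisfies Hypothesis H there, with $\mu(k)=k$ and $\sigma=(w+1)n/2c=n^{1+o(1)}$. Rescaling $h$ does not change the run of SW. So Theorem 1 gives the upper bound.

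For the lower bound use the graph of Section 3.1 with $\sigma=n$. First let $U_v=\frac12+\eta^2Z_v$, with $Z_v$ standard normal. We verify (6).

At an own node $z$, put $\beta=d_\theta(z)/d_{\theta'}(z)=1+\gamma$ and $\nu=1/(2\eta^2)$. Since $d\ge M\ge\eta n$,

$$|\gamma|\le\frac{|d_\theta(z)-d_{\theta'}(z)|}{\eta n}.$$

By Lemma 5, $r|\gamma|=o(1)$ uniformly. Under $p_\theta$, the log likelihood ratio at $z$ is

$$X=-\ln\beta+\tfrac12(\beta^2-1)Z_z^2+\beta\gamma\nu Z_z+\tfrac12\gamma^2\nu^2.$$

Put $y=1-r(\beta^2-1)=1+o(1)$. A Gaussian integral gives

$$\ln Ee^{rX}=-r\ln\beta-\tfrac12\ln y+\frac{r^2\beta^2\gamma^2\nu^2}{2y}+\tfrac12r\gamma^2\nu^2=O(r^2\gamma^2\nu^2),$$

since the terms linear in $\gamma$ cancel. Summing over $z$ with Lemma 5 gives $O(\eta^{-11}/A)=o(1)$. So Lemma 7 applies.

Now clip each $U_v$ to $[0,1]$. Its mean is still 1/2, and $h$ becomes admissible. An algorithm generating at most $S$ nodes meets a changed value with probability at most $2S\exp(-1/(8\eta^4))=o(1)$, because $\ln S\le3/\eta^2$. The conclusion of Lemma 7 therefore survives the clipping, and we finish as in Theorem 2. ∎

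**Note.** The hard distribution of $U_v$ depends on $n$ and $w$. Theorem 3 shows that no polynomial bound of the kind sought in [1] holds uniformly over these heuristics on general graphs, even if any constant factor of suboptimality is accepted. It neither uses nor contradicts the results of [1] on uniform trees.

### 4.2. Other work

The study of heuristic error against search effort goes back to Pohl [4]. The analyses in [2], [3] concern A* on uniform trees. Dinh et al. [5] allow many solutions in a tree, with deterministic bounds on the relative error. Helmert and Röger [6] show that A* can be exponential even with constant error. These are results about particular algorithms, whereas Corollary 2 concerns the best of all algorithms.

Karp and Pearl [7] found a regime of trees with random edge costs in which accepting a near-optimal path makes linear expected search possible. For random heuristic errors on general graphs, our results show that the same relaxation lowers exponential cost only to quasi-polynomial cost.

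Graph searching with predictions [8], [9] measures the distance travelled, and its bounds depend on errors counted over the whole graph or on the size of the graph. Both can be exponential in $N$ in our setting. Boczkowski et al. [10] study permanently faulty direction pointers in trees. Asai [11] studies greedy best-first search with independent frozen heuristic noise, leaving solution quality aside. We know of no published matching bounds for near-optimal search with such noise on arbitrary graphs.

Three ingredients have earlier sources. Pooling heuristic values as a sample is the idea of [1]. Thin nodes are a form of reverse nearest neighbours [12]. Moments of likelihood ratios are a standard tool for hiding a path in noise, as in [13].

The graphs of Section 3 are worst cases, and particular state spaces may be much easier. We have not treated directed graphs or unequal edge costs.

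## REFERENCES

[1] Zhang, L. and Zhang, B., "The Statistical Inference Method in Heuristic Search Techniques." Proc. 8th IJCAI, 1983.

[2] Huyn, N., Dechter, R. and Pearl, J., "Probabilistic Analysis of the Complexity of A*." Artificial Intelligence, Vol. 15, 1980, pp. 241–254.

[3] Pearl, J., "Knowledge versus Search: A Quantitative Analysis Using A*." Artificial Intelligence, Vol. 20, 1983, pp. 1–13.

[4] Pohl, I., "Heuristic Search Viewed as Path Finding in a Graph." Artificial Intelligence, Vol. 1, 1970, pp. 193–204.

[5] Dinh, H., Dinh, H., Michel, L. and Russell, A., "The Time Complexity of A* with Approximate Heuristics on Multiple-Solution Search Spaces." JAIR, Vol. 45, 2012, pp. 685–729.

[6] Helmert, M. and Röger, G., "How Good is Almost Perfect?" Proc. AAAI, 2008.

[7] Karp, R. M. and Pearl, J., "Searching for an Optimal Path in a Tree with Random Costs." Artificial Intelligence, Vol. 21, 1983, pp. 99–116.

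[8] Banerjee, S., Cohen-Addad, V., Gupta, A. and Li, Z., "Graph Searching with Predictions." Proc. ITCS, 2023. arXiv:2212.14220.

[9] DePavia, A. F., Tani, E. and Vakilian, A., "Learning-Based Algorithms for Graph Searching Problems." arXiv:2402.17736, 2024.

[10] Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y., "Searching Trees with Permanently Noisy Advice: Walking and Query Algorithms." arXiv:1611.01403.

[11] Asai, M., "Expected-Case Behavior of Greedy Best First Search." arXiv:2612.04456, 2026.

[12] Korn, F. and Muthukrishnan, S., "Influence Sets Based on Reverse Nearest Neighbor Queries." Proc. ACM SIGMOD, 2000.

[13] Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O., "Searching for a Trail of Evidence in a Maze." Annals of Statistics, Vol. 36, 2008, pp. 1726–1757.
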